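# How Often Must Kermit Forget? Dynamic Assortment Planning with Rationed Restarts

Claude

*Autonomous unpublished manuscript*

***Problem definition.*** Retailers keep up with changing preferences by resetting their sales statistics. Existing theory treats these resets as free. We ask how many of them a retailer needs, and what it loses by making fewer.

***Methodology and results.*** In the abrupt-change model of Clemente, Prokopyev and Sauré, we determine the minimax regret up to constant factors, jointly in the horizon $T$, the reset budget $B$, the number of changes and their detectability. For one change that is visible in the sales of the current assortment, the regret is of order $\min\{T^{1/3},\sqrt{T/B}\}+\log T$. Logarithmic regret therefore takes order $T/\log^2T$ resets, and order $T/\log T$ if they are scheduled in advance. The lower bounds rest on a detection inequality that holds for every stopping rule based on cumulative counts.

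***Managerial implications.*** The changes that are easiest to see require the most forgetting. A retailer obtains the full benefit of an informative assortment only if it resets its monitoring statistics almost continually.

## 1 Introduction

Clemente, Prokopyev and Sauré (henceforth CPS) describe assortment planning under evolving preferences as a trade-off between remembering and forgetting. For a single abrupt shift, they find that much depends on whether the shift shows up in the sales of the assortment on display. If it does, the regret of monitoring is of order $\log T$. If it does not, the retailer must test other assortments, and their bounds place the regret between $\sqrt T$ and $\sqrt T\log T$.

In their strategies, learning restarts once, after the change is detected. The monitor, however, forgets all the time. Their passive strategy discards its counts after each window of order $\log T$ customers, and hence about $T/\log T$ times. It is natural to suspect that this is an artifact, and that a well-designed alarm boundary on running totals would do as well with a few resets. We show that no such boundary exists.

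**Objective.** We treat forgetting as a resource, and trace the regret along the whole range from never forgetting to forgetting at will.

**Model.** The retailer always sees its *ledger*: the undated totals of purchases made under each assortment. It may also take a *checkpoint*, which saves a copy of the ledger. Subtracting a saved copy from the current ledger discards all earlier sales, so a checkpoint can implement any reset. The retailer may take $B$ checkpoints on average. Preferences change at most $L$ times. The *detectability* $\varepsilon$ is the smallest Kullback–Leibler (KL) divergence that a change of optimal assortment produces in the sales of the previously optimal one.

| Detectability | Checkpoint budget | Timing | Order of minimax regret | Section |
|---|---|---|---|---|
| $\varepsilon\le T^{-1/2}$ | any | any | $\sqrt T$ | 4.2, 5.2 |
| fixed $\varepsilon>0$ | $B\le T^{1/3}$ | any | $T^{1/3}$ | 4.2, 5.2 |
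| fixed $\varepsilon>0$ | $B\ge T^{1/3}$ | adaptive | $\sqrt{T/B}+\log T$ | 4.2, 5.2 |
| fixed $\varepsilon>0$ | $B\ge T^{1/3+\xi}$ | pre-planned | $\sqrt{(T/B)\log T}+\log T$ | 6 |

Table 1: Results for a single change. Here $\xi>0$ is an arbitrary constant.

**Contributions.** *First*, we prove an inequality for all alarms that depend only on the current vector of counts. Such an alarm, if it is usually silent over a run of $n$ customers, needs order $\sqrt n$ further customers to notice a change. The alarm region may have any shape, and the bound does not depend on its dimension.

*Second*, we show that the minimax regret is of order

$$
\min\left\{\sqrt{LT},\ \Big(\frac{L^2T}{\varepsilon}\Big)^{1/3},\ L\sqrt{\frac{T}{\varepsilon B}}+\frac L\varepsilon\log\Big(2+\frac{\varepsilon^2T}{L}\Big)\right\}.
$$

This holds uniformly in all four parameters, for every risk profile of the two kinds defined in Section 3. Even with unlimited checkpoints, the formula sharpens CPS. It closes their logarithmic gap and fills in the range between their active and passive regimes.

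*Third*, we show that the $T/\log T$ resets of the passive strategy of CPS are order-optimal among pre-planned schedules with logarithmic regret. Triggering resets by the data saves a factor of $\log T$, and no more.

**Managerial insights.** Occasional resets do little. The first $T^{1/3}$ of them leave the order of the regret unchanged. Beyond that point, halving the regret takes four times as many. Resets improve the order of the regret only when detectability exceeds $\sqrt{L/T}$, so dated sales records and informative assortments are complements.

**Organization.** Related work is discussed in Section 2, and the model is set up in Section 3. Sections 4 and 5 give the lower bounds and the matching strategies. Section 6 treats pre-planned schedules, and Section 7 lists open questions. All proofs are in the Electronic Companion.

## 2 Literature review

**Learning under abrupt changes.** The contrast between $\log T$ and $\sqrt T$ goes back to Besbes and Zeevi (2011) in pricing, and CPS develop it for assortments. Garivier and Moulines (2011) prove a square-root lower bound for switching bandits. Besbes et al. (2014) discuss the tension between remembering and forgetting. Lower bounds of order $L\log(T/L)$ appear in Gafni et al. (2026) for online estimation and in Zhang et al. (2026) for satisficing bandits. These lower bounds all allow unrestricted use of the dated history. The part of ours that does not involve $B$ uses the same change-of-measure ideas, as in Lai (1998).

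**Monitoring with cumulative sums.** The procedure of Page (1954) resets its statistic whenever it falls to zero. The detectors of Chu et al. (1996) instead compare a sum that is never reset with a prescribed boundary. Aue and Horváth (2004) and Fremdt (2014) derive delay distributions for such detectors, and the latter quantifies their inferiority to Page's procedure for late changes. These are the closest precedents for our detection inequality. They analyze particular boundaries, whereas we need a bound over all alarm regions.

**Restricted use of data.** Batched policies cannot look at new data between batches (Perchet et al. 2016). Ours see up-to-date totals before every customer. Liau et al. (2018) restrict the size of a bandit policy's memory, and Jayaram et al. (2024) restrict how often a streaming algorithm writes to memory.

Our strategies borrow three ideas. Updating a record when a sum has moved by a set amount is level-triggered sampling (Fellouris and Moustakides 2011). The resulting cube-root balance is the one in the cash-management model of Miller and Orr (1966). Storing information through one's own actions is the external-memory device of Peshkin et al. (1999).

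## 3 Problem formulation

**Model primitives.** There are $N$ products with margins $1\ge w_1\ge\dots\ge w_N>0$. The no-purchase option is labeled $0$ and has $w_0=0$. An assortment is a set of at most $K$ products. A random-utility model $F$ induces a choice distribution $p(S,F)$ on $S\cup\{0\}$ and an expected profit $r(S,F)=\sum_iw_ip_i(S,F)$.

Customers $t=1,\dots,T$ choose independently according to models $F^1,\dots,F^T$. The regret of a policy offering $S_1,\dots,S_T$ is

$$
\mathbb E\sum_{t\le T}\Big(\max_Sr(S,F^t)-r(S_t,F^t)\Big).
$$

As in Section 5 of CPS, every model $F$ has an optimal assortment $S^*(F)$ that beats all others by at least $\gamma>0$.

**Risk profiles.** A risk profile $\mathcal F$ is a known set of sequences of models. We consider two kinds.

* *Single change.* Preferences start at a known model $F$. At an unknown time $\tau\ge2$, possibly beyond $T$, they move to an unknown member $G$ of an arbitrary nonempty set $\mathcal G$. Every $G\in\mathcal G$ has $S^*(G)\ne S^*(F)$. We set $L=1$ and call the pairs $(F,G)$ *admissible*. This is the setting of CPS.
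* *Recurring regimes.* Preferences move within a set $\mathcal C$ and change at most $L$ times, at arbitrary dates. Models in $\mathcal C$ with the same optimal assortment have the same choice distribution on it. Any list of scenarios with distinct optimal assortments qualifies. A pair $F,G\in\mathcal C$ is *admissible* if $S^*(F)\ne S^*(G)$, and we assume that one exists.

Throughout, $1\le L<T$. For an admissible pair $(F,G)$ with $A=S^*(F)$, write $p^A=p(A,F)$. We assume that all entries of these vectors are at least $\rho>0$. The detectability of the profile is

$$
\varepsilon=\inf\big\{\mathrm{KL}\big(p(A,G)\,\|\,p^A\big):(F,G)\text{ admissible},\ A=S^*(F)\big\}.
$$

The passively undetectable class of CPS has $\varepsilon=0$, and their passively detectable class has $\varepsilon>0$.

**Rationed forgetting.** Let $Z_t(S,i)$ be the number of customers before $t$ who were offered $S$ and chose $i$. The array $Z_t$ is the ledger. Dropping $t$, we write $Z(S)=\sum_iZ(S,i)$ for the number of offers of $S$, and $\Pi(S)=\sum_iw_iZ(S,i)$ for their total profit.

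Before each customer, a policy sees the ledger, all copies saved so far, and a random seed that is independent of the customers. It then decides whether to save the ledger and what to offer. The ledger determines $t$, so decisions may depend on time and may use fresh randomness.

Let $\mathcal R_B$ be the smallest worst-case regret over $\mathcal F$ among policies that take at most $B$ checkpoints in expectation under every sequence in $\mathcal F$. Saving the ledger in every period reveals the whole history, so $\mathcal R_T$ is the unrestricted minimax regret.

Under static preferences, checkpoints have no value. The ledger is then sufficient, so under any policy the conditional law of $S_t$ given $Z_t$ does not depend on the model. Drawing $S_t$ from that law reproduces, by induction, the distribution of every pair $(Z_t,S_t)$ (compare Derman and Strauch 1966). Any dependence of $\mathcal R_B$ on $B$ is thus due to changing preferences.

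**Notation.** Set $m=T/L$ and, reading division by zero as $+\infty$,

$$
\psi_0=\min\Big\{\sqrt m,\ \Big(\frac m\varepsilon\Big)^{1/3}\Big\},\qquad
\psi_B=\min\Big\{\psi_0,\ \sqrt{\frac T{\varepsilon B}}+\frac{\log(2+\varepsilon^2m)}{\varepsilon}\Big\}.
$$

Unless stated otherwise, constants depend only on $N,K,\gamma,\rho$.

## 4 Fundamental limits under rationed forgetting

### 4.1 What undated totals can reveal

After $n$ customers, counts fluctuate by about $\sqrt n$. A change that has affected far fewer than $\sqrt n$ customers is therefore hard to see at any fixed date. This does not yet bound the delay. The retailer looks at every date, and it may scatter its alarm region so that a drifting path meets it while an ordinary path does not. The next lemma rules this out.

Let $p$ and $q$ be distributions on a finite set, with $p>0$, and put $\chi=\sum_i(q_i-p_i)^2/p_i$. Let $X_k$ be the vector of counts of the first $k$ draws in an independent sequence. Under $\mathbb P$, all draws have law $p$. Under $\mathbb Q_\nu$, the first $\nu$ have law $p$ and the rest have law $q$.

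**Lemma 1.** *Let $\mathcal T$ be any set of count vectors, and let $\sigma=\inf\{k\ge0:X_k\in\mathcal T\}$. For integers $1\le h\le n$, put $\alpha=\mathbb P(\sigma<3n)$ and $x=\chi h^2/n$. Then*

$$
\frac1n\sum_{\nu=n}^{2n-1}\mathbb Q_\nu(\sigma\le\nu+h)\ \le\ \alpha+\sqrt{2\alpha xe^{x}}.
$$

The proof follows the probability of a future false alarm along the path of the counts. This probability is a supermartingale whose total conditional variance is at most $2\alpha$. A change can raise it quickly only at states where that variance is large. Since the counts do not show which draws came from $q$, the changed path visits such states little more often than an ordinary one.

### 4.2 The price of rationing

**Theorem 1.** *There is $c=c(\gamma,\rho)>0$ such that, for every risk profile of either kind and every $B\ge0$,*

$$
\mathcal R_B\ge c\,L\,\psi_B .
$$

To see where the new terms come from, take $L=1$ and a policy with regret $R$. If no change occurs, the policy leaves its optimal assortment $O(R)$ times and takes at most $B$ checkpoints. It thus has undisturbed runs whose length is of order $T/(R+B)$. By Lemma 1, a change hidden in such a run goes unnoticed for about $\sqrt{T/(\varepsilon(R+B))}$ customers. Hence $R^2(R+B)$ is at least of order $T/\varepsilon$.

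## 5 Strategies that attain the limits

### 5.1 A scorecard that is never reset

When the post-change model is known, the bound for $B=0$ can often be attained by one linear function of the ledger. Let $\mathcal G=\{G\}$, $A=S^*(F)$ and $A'=S^*(G)$. Suppose that the change makes $A'$ more profitable, so that $r(A',G)-r(A',F)=2\eta>0$. Let $\theta=r(A',F)+\eta$, and let $i$ maximize $p_i(A,G)-p_i^A$.

> **Algorithm 1** Scorecard strategy
>
> Set $s=2\max\{T^{1/4},(T\sqrt\varepsilon)^{1/3}\}$. Before each customer, compute
> $$Y=\Pi(A')-\theta Z(A')+\frac{Z(A,i)-p_i^AZ(A)}{s}+\frac{Z(A)}{s^2}.$$
> Offer $A'$ if $Y\ge0$, and $A$ otherwise.

**Proposition 1.** *Algorithm 1 takes no checkpoints and has regret at most $C(\eta,K,\rho)\,\psi_0$.*

Each unsuccessful trial of $A'$ pushes the score just below zero, so old noise never accumulates in it. The least-failures rule of Kelly (1981) balances lifetime totals in a similar way.

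### 5.2 Unknown changes and arbitrary budgets

Call an assortment a *candidate* if it is optimal for some model in the profile. A *poll* offers each candidate a fixed number of times and names the most profitable one. The number of offers is a constant, chosen so that under static preferences the optimal assortment wins with probability at least $9/10$.

Put $\delta=\sqrt{\rho\varepsilon/(K+1)}$ and $\Lambda=1+\lceil\log_9m\rceil$. For the *incumbent* assortment $A$ and $i\in A\cup\{0\}$, let $D_i=Z(A,i)-p_i^AZ(A)$.

> **Algorithm 2** Watch-and-audit strategy
>
> **Input:** integers $s\ge1$ and $W\ge0$.
>
> **Initialize:** $A=S^*(F)$ for a single change, and any candidate for recurring regimes.
>
> **Repeat** the following cycle.
>
> 1. *(Watch)* Offer $A$ until one of the integers $\lfloor D_i/s\rfloor$ or $\lfloor Z(A)/s^2\rfloor$ differs by two from its value at the start of the cycle.
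> 2. *(Screen, skipped if $W=0$)* Offer $A$ to $W$ customers. If all their choice frequencies are within $\delta/2$ of $p^A$, end the cycle.
> 3. *(Audit)* Run a poll. If $A$ wins, end the cycle. Otherwise the winner becomes the challenger, with a lead of $1$. Keep polling, raising the lead by one when the challenger wins and lowering it by one otherwise. End the cycle when the lead reaches $0$ or $\Lambda$. If it reaches $\Lambda$, the challenger replaces $A$.
>
> For a single change, offer the new incumbent forever after the first replacement.

The strategy updates its memory only a bounded number of times per watch, screen or poll. Each update can be paid for with a checkpoint.

When checkpoints are scarce, updates can be paid for with sales instead. Adding the highest-margin product never lowers profit under a random-utility model. For $K\ge2$, the singletons $\{2\},\dots,\{8\}$ are therefore never candidates. The numbers of times they have been offered can serve as memory, at a constant cost per update on average. This exchange explains why a budget smaller than the regret itself is of no use.

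**Theorem 2.** *Let $K\ge2$ and $N\ge8$. There is $C=C(N,K,\gamma,\rho)$ such that, for every risk profile of either kind and every $B\ge0$,*

$$
\mathcal R_B\le C\,L\,\psi_B .
$$

The bound includes the cost of finding the new optimal assortment. Theorems 1 and 2 give the formula in the introduction. We record two special cases.

**Corollary 1.** *Let $K\ge2$ and $N\ge8$.*

*(i) Uniformly in $\varepsilon$ and $L$, the unrestricted minimax regret is of order*

$$
\min\{\sqrt{LT},\,(L/\varepsilon)\log(2+\varepsilon^2T/L)\}.
$$

*(ii) For a single change with fixed $\varepsilon>0$, $\mathcal R_B$ is of order $\min\{T^{1/3},\sqrt{T/B}\}+\log T$. In particular, $\mathcal R_B=O(\log T)$ if and only if $B=\Omega(T/\log^2T)$.*

## 6 Pre-planned versus adaptive checkpoints

A retailer may prefer to fix the dates of its resets in advance. Let $\mathcal R_B^{\rm pre}$ be the minimax regret among policies that take checkpoints only at a deterministic set of at most $B$ dates.

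**Theorem 3.** *Fix $\xi>0$ and a single-change profile with $\varepsilon>0$. For all sufficiently large $T$ and all integers $B\ge T^{1/3+\xi}$,*

$$
\mathcal R_B^{\rm pre}=\Theta\Big(\sqrt{(T/B)\log T}+\log T\Big),
$$

*where the constants may also depend on $\varepsilon$ and $\xi$.*

An adaptive retailer can respond to a suspicious fluctuation by taking a checkpoint and looking again, which costs no sales. A retailer on a fixed schedule can respond only by changing its assortment. It must therefore set its thresholds wider, by a factor of $\sqrt{\log T}$.

## 7 Concluding remarks

Passive detectability lowers the regret of a single change from $\sqrt T$ to $\log T$. The part of this gain that reaches $T^{1/3}$ is available from undated totals. The rest has to be bought with resets, at a square-root rate.

Our bounds are tight in $T$, $B$, $L$ and $\varepsilon$. We have not optimized their dependence on the catalog or on the gap $\gamma$. For repeated changes, we also assume that the retailer knows how an assortment sells when it is optimal. The price of learning this while resets are rationed remains open.

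## References

Aue, A. and Horváth, L. (2004). "Delay time in sequential detection of change". In: *Statistics & Probability Letters* 67.

Besbes, O., Gur, Y., and Zeevi, A. (2014). "Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards". arXiv:1405.3316.

Besbes, O. and Zeevi, A. (2011). "On the minimax complexity of pricing in a changing environment". In: *Operations Research* 59.

Chu, C.-S. J., Stinchcombe, M., and White, H. (1996). "Monitoring structural change". In: *Econometrica* 64.

Clemente, E. C., Prokopyev, O. A., and Sauré, D. "Saving Kermit: Dynamic assortment planning in a boiling market". Working paper.

Derman, C. and Strauch, R. E. (1966). "A note on memoryless rules for controlling sequential control processes". In: *Annals of Mathematical Statistics* 37.

Fellouris, G. and Moustakides, G. V. (2011). "Decentralized sequential hypothesis testing using asynchronous communication". In: *IEEE Transactions on Information Theory* 57.

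Fremdt, S. (2014). "Asymptotic distribution of the delay time in Page's sequential procedure". In: *Journal of Statistical Planning and Inference* 145.

Gafni, T., Iyengar, G., and Zeevi, A. (2026). "The cost of learning under multiple change points". arXiv:2602.11406.

Garivier, A. and Moulines, E. (2011). "On upper-confidence bound policies for switching bandit problems". In: *Algorithmic Learning Theory*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric goodness-of-fit testing under Gaussian models*. Springer.

Jayaram, R., Woodruff, D. P., and Zhou, S. (2024). "Streaming algorithms with few state changes". In: *Proceedings of the ACM on Management of Data* 2.

Kelly, F. P. (1981). "Multi-armed bandits with discount factor near one: The Bernoulli case". In: *Annals of Statistics* 9.

Lai, T. L. (1998). "Information bounds and quick detection of parameter changes in stochastic systems". In: *IEEE Transactions on Information Theory* 44.

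Liau, D., Price, E., Song, Z., and Yang, G. (2018). "Stochastic multi-armed bandits in constant space". In: *AISTATS*.

Miller, M. H. and Orr, D. (1966). "A model of the demand for money by firms". In: *Quarterly Journal of Economics* 80.

Page, E. S. (1954). "Continuous inspection schemes". In: *Biometrika* 41.

Perchet, V., Rigollet, P., Chassang, S., and Snowberg, E. (2016). "Batched bandit problems". In: *Annals of Statistics* 44.

Peshkin, L., Meuleau, N., and Kaelbling, L. P. (1999). "Learning policies with external memory". In: *ICML*.

Zhang, Y., Zhu, R., and Xie, Q. (2026). "On the peril of (even a little) nonstationarity in satisficing regret minimization". arXiv:2603.18514.

# Electronic Companion: technical proofs

**Preliminaries.** For an admissible pair $(F,G)$, write $A=S^*(F)$, $p=p^A$, $q=p(A,G)$ and $\kappa=\mathrm{KL}(q\|p)$. Let $\chi$ be as in Section 4.1. Then

$$
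\kappa\le\log(1/\rho),\qquad \kappa\le\chi\le\kappa/\rho,\qquad \|q-p\|_\infty\ge\delta. \tag{1}
$$

The first bound holds because $q_i/p_i\le1/\rho$, and $\kappa\le\chi$ is standard. Since $q-p$ sums to zero, $\|q-p\|_2^2\le\|q-p\|_1^2/2\le\kappa$ by Pinsker's inequality. This gives $\chi\le\kappa/\rho$. The last bound follows from $\varepsilon\le\chi\le(K+1)\|q-p\|_\infty^2/\rho$.

We repeatedly use that $\varepsilon=O(1)$ and that each customer contributes at most $1$ to the regret.

## E.C.1 Proofs for Section 4

**Proof of Lemma 1.** Write $|z|$ for the total of a count vector $z$, and $e_i$ for the unit vectors. For $|z|\le3n-1$, let $u(z)$ be the probability that counts started at $z$, with draws from $p$, visit $\mathcal T$ while their total is at most $3n-1$. The starting point counts as a visit. Thus $u(0)=\alpha$, and $u=1$ on $\mathcal T$.

For $|z|\le3n-2$, set

$$
\bar u(z)=\sum_ip_iu(z+e_i),\qquad v(z)=\sum_ip_i\big(u(z+e_i)-\bar u(z)\big)^2 .
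$$

Then $u\ge\bar u$, with equality outside $\mathcal T$.

**Step 1 (Total variance).** The function $f(y)=2y-y^2$ is nonnegative and increasing on $[0,1]$. Hence

$$
\sum_ip_if(u(z+e_i))=f(\bar u(z))-v(z)\le f(u(z))-v(z).
$$

Take expectations along the path under $\mathbb P$, without stopping it, and telescope:

$$
\sum_{k=0}^{3n-2}\mathbb E_{\mathbb P}\,v(X_k)\le f(\alpha)\le2\alpha. \tag{2}
$$

**Step 2 (Effect of the change).** Outside $\mathcal T$, a draw from $p$ leaves $u$ unchanged in expectation. By the Cauchy–Schwarz inequality, a draw from $q$ increases it in expectation by

$$
\sum_i(q_i-p_i)\big(u(z+e_i)-\bar u(z)\big)\le\sqrt{\chi v(z)}.
$$

For $n\le\nu\le2n-1$ we have $\nu+h\le3n-1$, and so

$$
\mathbb Q_\nu(\sigma\le\nu+h)\le\mathbb E_{\mathbb Q_\nu}u(X_{\sigma\wedge(\nu+h)})\le\alpha+\sqrt\chi\sum_{j=0}^{h-1}\mathbb E_{\mathbb Q_\nu}\sqrt{v(X_{\nu+j})}. \tag{3}
$$

**Step 3 (Counts hide the dates).** We use the second-moment method for mixtures (see Ingster and Suslina 2003). Fix $j<h$ and $k=\nu+j$. The law of $X_k$ under $\mathbb Q_\nu$ is unchanged if the draws from $q$ are placed on a uniformly random $j$-subset $I$ of $\{1,\dots,k\}$.

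The likelihood ratio of this mixture with respect to $\mathbb P$ has second moment $\mathbb E(1+\chi)^{|I\cap I'|}$, where $I'$ is an independent copy of $I$. A given set of size $a$ lies in $I'$ with probability at most $(j/k)^a$. Therefore

$$
\mathbb E(1+\chi)^{|I\cap I'|}=\sum_a\chi^a\,\mathbb E\binom{|I\cap I'|}{a}\le\sum_a\binom ja\Big(\frac{\chi j}k\Big)^a\le e^{\chi j^2/k}\le e^x .
$$

By Cauchy–Schwarz, $\mathbb E_{\mathbb Q_\nu}\sqrt{v(X_k)}\le e^{x/2}\sqrt{\mathbb E_{\mathbb P}v(X_k)}$.

**Step 4 (Averaging).** For each fixed $j$, concavity and (2) give

$$
\frac1n\sum_{\nu=n}^{2n-1}\sqrt{\mathbb E_{\mathbb P}v(X_{\nu+j})}\le\sqrt{2\alpha/n}.
$$

The average of (3) over $\nu$ is thus at most $\alpha+h\sqrt\chi\,e^{x/2}\sqrt{2\alpha/n}=\alpha+\sqrt{2\alpha xe^x}$. ∎

**Proof of Theorem 1.** Fix an admissible pair $(F,G)$ and a policy with budget $B$. Under $F$, every offer other than $A$ costs at least $\gamma$. Under $G$, every offer of $A$ does.

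Form $J=\lceil L/2\rceil$ consecutive epochs of length $\ell=\lfloor T/J\rfloor\ge2$. Each epoch starts with $F$, and either stays there or switches once to $G$. Any leftover customers keep the last model. This makes at most $2J-1\le L$ changes.

We fix the epochs in chronological order. This is legitimate because the expected regret and the expected number of checkpoints in an epoch do not depend on later epochs. Given the earlier choices, let $\mathbb P$ be the law when the current epoch stays at $F$. Let $a$ be the expected number of offers other than $A$ in this epoch under $\mathbb P$.

**Step 1 (A constant).** If the last customer of the epoch is offered $A$ with probability at least $1/2$ under $\mathbb P$, switch just before that customer. Otherwise stay. Either way, the epoch contributes regret at least $\gamma/2$.

**Step 2 (A bound for every budget).** Let $H_1=\min\{\sqrt\ell,\chi^{-1}\log(2+\ell\chi^2)\}$ and $h=\lfloor H_1/4\rfloor$. We show that every epoch can be made to contribute $\Omega(\gamma H_1)$. By Step 1, we may assume $h\ge1$.

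First, $h^2e^{\chi h}\le4\ell$. If $\ell\chi^2\le1$, this follows from $h\le\sqrt\ell/4$ and $\chi h\le1/4$. Otherwise,

$$
(\chi h)^2e^{\chi h}\le e^{3\chi h}\le2+\ell\chi^2\le3\ell\chi^2 .
$$

If $a\ge h/64$, stay at $F$. Otherwise, form $\lfloor(\ell-1)/h\rfloor\ge\ell/(4h)$ disjoint blocks of $h$ customers after the first customer of the epoch. In one of them, the event that some offer differs from $A$ has $\mathbb P$-probability at most $h^2/(16\ell)$.

This event is determined by the seed, the history before the block, and the choices that the block's customers would make from $A$. Switch to $G$ at the start of the block. The likelihood ratio of these variables has second moment $(1+\chi)^h\le e^{\chi h}$. By Cauchy–Schwarz, the event now has probability at most $\sqrt{h^2e^{\chi h}/(16\ell)}\le1/2$. The epoch then contributes at least $\gamma h/2$.

**Step 3 (Using the budget).** Let $b=B/J$,

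$$
H_2=\min\big\{\sqrt\ell,\ (\ell/\chi)^{1/3},\ \sqrt{\ell/(\chi b)}\big\},
$$

and now take $h=\lfloor H_2/40\rfloor$. We show that the total regret can be made $\Omega(\gamma JH_2)$.

If $h=0$, Step 1 suffices. If $h\ge1$ and $\chi h\le1$, then $H_2\le\min\{\sqrt\ell,80/\chi\}=O(H_1)$, and Step 2 suffices. So assume $\chi h>1$ and put $n=\lceil\chi h^2\rceil$. Then $h\le n\le2\chi h^2$.

The epoch contains $k=\lfloor\ell/(3n)\rfloor$ disjoint blocks of length $3n$. Since

$$
\frac{\ell}{3n}\ge\frac{\ell}{6\chi h^2}\ge\frac16\max\{40^3h,\ 40^2b\},
$$

we have $k\ge\max\{h,128b\}$. There are three cases.

*Case 1: $a\ge k/64$.* Stay at $F$. The epoch contributes at least $\gamma h/64$.

*Case 2: the expected number of checkpoints in the epoch exceeds $k/64$ under $\mathbb P$.* Stay at $F$. Each such epoch uses more than $2b$ of the budget, so fewer than $J/2$ epochs fall in this case.

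*Case 3: neither holds.* Call a checkpoint, or an offer other than $A$, an *intervention*. Some block contains an intervention with $\mathbb P$-probability at most $1/32$.

Condition on the seed and the history before this block. Until the first intervention, the saved copies are fixed, and the ledger changes only through the counts $X$ of the block's choices from $A$. The number of customers served in the block before the first intervention is therefore the hitting time of a fixed set of count vectors.

Apply Lemma 1 with $x\le1$, and remove the conditioning by concavity in $\alpha$. We obtain a number $\nu$ with the following property. If preferences switch after $\nu$ customers of the block, an intervention affects its first $\nu+h$ customers with probability at most $1/32+\sqrt{e/16}<1/2$. Make this switch. The epoch contributes at least $\gamma h/2$.

Summing over the epochs gives regret at least $\gamma Jh/128$.

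**Step 4 (Conclusion).** By Steps 2 and 3, the worst-case regret is at least an absolute constant times

$$
\gamma J\,\min\Big\{\sqrt\ell,\ \Big(\frac\ell\chi\Big)^{1/3},\ \sqrt{\frac{\ell}{\chi b}}+\frac{\log(2+\ell\chi^2)}\chi\Big\},
$$

because this minimum is at most $H_1+H_2$. Now $J\ge L/2$, $\ell\ge m/2$ and $\ell/b\ge T/(2B)$. By (1), $\varepsilon\le\chi\le\kappa/\rho$. Choosing pairs with $\kappa\to\varepsilon$ proves the theorem. ∎

## E.C.2 Proofs for Section 5

**Proof of Proposition 1.** Let $Y_t$ be the score before customer $t$, and assume without loss that $\tau\le T+1$. Note that $s\ge2$. An offer of $A$ changes the score by some $\Delta\in[-1/s,2/s]$. An offer of $A'$ changes it by the realized profit minus $\theta$, which is at least $-1$.

**Step 1 (Before the change).** Let $u(y)=(-y-1)^+$ and $g(y)=e^{u(y)}-1-u(y)$. If $Y_t=y<0$, the increment has mean $s^{-2}$ and second moment at most $1/(2s^2)$, and it raises $u$ by at most $1/2$. Taylor's theorem gives

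$$
\mathbb E\,g(y+\Delta)\le g(y)-\frac{e^{u(y)}-1}{s^2}+\frac{e^{u(y)+1/2}}{4s^2}\le g(y)+\frac{1-g(y)/2}{s^2}.
$$

If $y\ge0$, then $g$ vanishes before and after the step, so the final bound holds again. By induction, $\mathbb Eg(Y_\tau)\le2$. Since $y^-\le g(y)+2$, we get $\mathbb EY_\tau^-\le4$.

Each offer of $A'$ lowers the expected score by $\eta$. Hence

$$
-4\le\mathbb EY_\tau\le T/s^2-\eta\,\mathbb EZ_\tau(A').
$$

The regret before the change is therefore at most $(T/s^2+4)/\eta$.

**Step 2 (After the change).** Let $\lambda=\min\{8\eta,1/4\}$. Define $\Phi(y)=e^{-\lambda y}$ for $y\ge0$ and $\Phi(y)=1-\lambda y$ for $y<0$. For all $y$,

$$
0\le\Phi(y)\le\min\{e^{-\lambda y},\ 1-\lambda y+\lambda^2(y^+)^2/2\}.
$$

An offer of $A'$ has mean increment $\eta$. By Hoeffding's lemma, it multiplies $\Phi$ in expectation by at most $e^{-\lambda\eta+\lambda^2/8}\le1$.

An offer of $A$ has mean increment $\mu=(q_i-p_i)/s+s^{-2}$ and leaves the score at most $2/s$. It lowers $\Phi$ in expectation by at least $\lambda\mu-2\lambda^2/s^2\ge\lambda\mu/2$. As $\mathbb E\Phi(Y_\tau)\le2$, the expected number of offers of $A$ after the change is at most $4/(\lambda\mu)$.

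By (1) and the choice of $i$, we have $q_i-p_i\ge\delta/K$. Up to a constant depending on $\eta$ and $K$, the regret is thus at most $1+T/s^2+\min\{s^2,s/\delta\}$. For the chosen $s$, this is $O(\psi_0)$. ∎

For Theorem 2, call $\{2\},\dots,\{8\}$ *spare*. A customer offered $\{1,j\}$ either chooses as from $\{j\}$ or buys product 1. Hence $r(\{1,j\},F)\ge r(\{j\},F)$, and no spare assortment is a candidate.

A *controller* has a memory $y\in\mathbb Z_{\ge0}^3$, initially zero, and a rule $f(y,z)$, where $z$ is the ledger of the non-spare assortments. The rule returns either a non-spare assortment to offer or a new memory $y'\ge y$ with $y'\ne y$. We call the latter an *update*.

**Lemma 2.** *A controller can be run with one checkpoint per update. It can also be run with no checkpoints, by inserting $2\|y'-y\|_1+2$ spare offers at each update.*

*Proof.* If the ledger is saved at each update, the memory can be recomputed from the saved copies. This proves the first claim.

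For the second, let $y$ be the offer counts of three spare assortments, and let $\tilde y$ be those of three others. Call the seventh the *toggle*. Use the following rule, which depends only on the ledger.

* *The toggle count is even.* If $f(y,z)$ is an assortment, offer it. If it is a memory $y'$, increment the first coordinate with $\tilde y_j<y'_j$. If there is no such coordinate, offer the toggle.
* *The toggle count is odd.* Increment the first coordinate with $y_j<\tilde y_j$. If there is none, offer the toggle.

Between updates, $\tilde y=y$ and the toggle count is even. Spare offers leave $z$ unchanged. An update therefore raises $\tilde y$ to $y'$ while $f(y,z)$ stays fixed, toggles, raises $y$ to $y'$, and toggles again. ∎

**Proof of Theorem 2.** We use Algorithm 2 in two modes. In the *unscreened* mode, $W=0$ and we set $\beta=1$. In the *screened* mode,

$$
\beta=\frac1{2+\varepsilon^2m},\qquad W=\Big\lceil\frac2{\delta^2}\log\frac{2(K+1)}\beta\Big\rceil .
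$$

Put $h=\min\{s^2,s/\delta\}+W+\Lambda$. Our choices of $s$ will ensure that $h=O(m)$.

Let $U$ be the number of cycles. Let the *loss* $V$ be the number of offers made in audits, plus the number of other offers of a suboptimal incumbent. The regret is at most the expectation of $V$ plus the number of spare offers.

**Step 1 (Implementation).** Each integer tracked in a watch moves by at most one per customer. It is therefore enough to store its initial value modulo $4$.

A poll offers the candidates one after another, $r_0$ times each. On starting candidate $S$, it stores $Z(S)$ and $\lfloor\Pi(S)\rfloor$ modulo $r_0+1$. It can then recover the increase of $\lfloor\Pi(S)\rfloor$, which is within $1$ of the realized profit. It retains the best candidate and increase so far. By Hoeffding's inequality, a constant $r_0$ gives success probability at least $9/10$.

Apart from the lead, the unscreened strategy thus has a constant number $Q$ of states. Store the state as $y_1\bmod Q$ and the lead as $y_2-y_3$. There are $O(U+V)$ updates. Each raises $y_1$ by less than $Q$, and neither $y_2$ nor $y_3$ exceeds the number of polls. By Lemma 2, this mode runs with no checkpoints and $O(U+V)$ spare offers.

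The screened mode also stores the counts of $A$ modulo $W+1$ at the start of a screen. By Lemma 2, it runs with $O(U+V)$ checkpoints and no spare offers.

**Step 2 (The components under a fixed model).** We measure durations in non-spare offers.

*Watches.* Suppose the incumbent is optimal, so that its sales have law $p^A$. By Kolmogorov's inequality, the probability that some $D_i$ moves by more than $s$ within $k$ offers is at most $\sum_ikp_i^A/s^2=k/s^2$. Taking $k=\lfloor s^2/2\rfloor$, a new watch lasts at least $s^2/2$ offers with probability at least $1/2$.

If the incumbent is suboptimal, (1) gives a coordinate $D_i$ with drift at least $\delta$ in absolute value. This coordinate remains in an interval of length $3s$ until the watch ends. By Wald's identity and the limit on $Z(A)$, the expected remaining duration from any state is at most $\min\{2s^2,4s/\delta\}$.

*Screens.* A new cycle proceeds to an audit with probability at most $\beta$ if the incumbent is optimal, and at least $1/2$ otherwise. In the screened mode this follows from Hoeffding's inequality. In the unscreened mode it is trivial.

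*Audits.* If the challenger is suboptimal, the lead rises with probability at most $1/10$ per poll, so $9^{\rm lead}$ is a supermartingale. Starting from $1$, the lead reaches $\Lambda$ with probability at most $9^{1-\Lambda}\le1/m$, and the expected number of polls is $O(1)$.

If the challenger is optimal, $9^{-{\rm lead}}$ is a supermartingale, so the lead reaches $\Lambda$ with probability at least $8/9$. In both cases the drift has absolute value at least $4/5$. From any state, an audit therefore ends after $O(\Lambda)$ expected offers.

**Step 3 (A stretch without changes).** Consider $\ell$ consecutive customers with a common model, and an arbitrary initial state of the strategy. For upper bounds, we may extend this model indefinitely and count all cycles that overlap the next $\ell$ non-spare offers. Call a cycle *good* if it starts with the optimal incumbent.

The cycle in progress has expected remaining loss $O(h)$. Each later cycle that is not good has expected loss $O(h)$, and it installs the optimal assortment with probability at least $\frac12\cdot\frac9{10}\cdot\frac89=\frac25$. Reaching a good cycle therefore takes $O(1)$ cycles and $O(h)$ loss in expectation.

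A good cycle has expected loss $O(\beta)$ and replaces the incumbent with probability at most $\beta/m$. Together with the recovery that may follow, it accounts for $O(1)$ cycles and $O(\beta+\beta h/m)=O(\beta)$ loss in expectation.

At most $1+2\ell/s^2$ cycles of length at least $s^2/2$ can start in the stretch. Each good cycle is that long with conditional probability at least $1/2$. The expected number of good cycles is thus at most $2+4\ell/s^2$.

For recurring regimes, summing over at most $L+1$ stretches gives

$$
\mathbb EU=O(L+T/s^2),\qquad \mathbb EV=O(Lh+\beta T/s^2). \tag{4}
$$

**Step 4 (A single change).** Here $m=T$. Up to the first replacement the incumbent is $S^*(F)$. Step 3 then gives (4) for this period, and bounds the expected number of audits by $O(1+\beta T/s^2)$.

No further loss occurs unless the replacement comes before the change, or installs a challenger that is optimal under neither model. By Step 2, each audit commits the first error with conditional probability at most $1/T$.

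For the second error, note that at most one poll straddles the change. Give every poll that starts before the change the outcome it would have had with no change. This alters the lead by at most $2$. In the modified sequence, the challenger wins each poll with conditional probability at most $1/10$. The modified lead therefore reaches $\Lambda-2$ with probability at most $9^{3-\Lambda}\le81/T$.

An error costs at most $T$, so errors add at most $82$ to the expected loss per audit. Hence (4) holds for single-change profiles too.

**Step 5 (No checkpoints).** Use the unscreened mode with $s=\lceil\max\{m^{1/4},(m\sqrt\varepsilon)^{1/3}\}\rceil$. Then $m/s^2\le\psi_0$.

If $\varepsilon^2m\le1$, then $s^2\le4\sqrt m=4\psi_0$. Otherwise, $s/\delta=O((m/\varepsilon)^{1/3})=O(\psi_0)$. Also $\Lambda=O(m^{1/3})=O(\psi_0)$. Thus $h=O(\psi_0)=O(m)$, and Step 1 and (4) give $\mathcal R_0=O(L\psi_0)$.

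**Step 6 (A positive budget).** Let $B'>0$ satisfy $\psi:=\psi_{B'}<\psi_0$, so that

$$
\psi=\sqrt{T/(\varepsilon B')}+\varepsilon^{-1}\log(2+\varepsilon^2m).
$$

Use the screened mode with $s=\lceil\psi\sqrt\varepsilon\rceil$. Since $\varepsilon\psi\ge\log2$ and $\varepsilon=O(1)$, we have $s/\delta=O(\psi)$ and $W=O(\psi)$. Moreover,

$$
\log m\le\log(2+\varepsilon^2m)+2\log^+(1/\varepsilon)=O(\psi).
$$

Hence $h=O(\psi)=O(m)$. Next,

$$
\frac{\beta m}{s^2}\le\frac1{\varepsilon^3\psi^2}\le\frac{\psi}{(\log2)^3}.
$$

By (4), the regret is $O(L\psi)$, and the expected number of checkpoints is $O(T/s^2+L\psi)$.

From $\psi^2\ge T/(\varepsilon B')$ we get $T/s^2\le B'$. Dividing $\psi^3\le m/\varepsilon$ by the same inequality gives $L\psi\le B'$. The expected number of checkpoints is therefore at most $C_1B'$, for a constant $C_1\ge1$.

Given $B>0$, take $B'=B/C_1$. Use this strategy if $\psi_{B'}<\psi_0$, and the strategy of Step 5 otherwise. In both cases the budget is respected and the regret is $O(L\psi_{B'})$. Since $\psi_{B'}\le\sqrt{C_1}\,\psi_B$, the theorem follows. ∎

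**Proof of Corollary 1.** The lower bound in (i) is Step 2 of the proof of Theorem 1, converted as in Step 4 of that proof. The upper bound is Theorem 2 with $B=T$, because $\varepsilon^{-1/2}=O(\varepsilon^{-1})$. Part (ii) follows from Theorems 1 and 2 with $L=1$. ∎

## E.C.3 Proofs for Section 6

**Proof of Theorem 3.**

**Step 1 (Lower bound).** If $B\ge T/\log T$, Theorem 1 gives the required $\Omega(\log T)$. Otherwise, fix an admissible pair and let $n=\lfloor T/(6B)\rfloor$. For large $T$, we have $n\ge(\log T)/12$. The horizon contains $2B$ disjoint blocks of length $3n$, and at least $B$ of them contain no checkpoint date.

Let $h=\lfloor c_1\sqrt{n\log T}\rfloor$. Take the constant $c_1\in(0,1)$ small enough that $h\le n$ and $x=\chi h^2/n\le(\xi/2)\log T$. For large $T$, we also have $h\ge1$.

If the regret with no change is at least $\gamma h$, we are done. Otherwise, some block without checkpoint dates contains an offer other than $A$ with probability

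$$
\alpha\le h/B\le T^{-3\xi/2}\sqrt{\log T}.
$$

Then $\alpha+\sqrt{2\alpha xe^x}<1/2$ for large $T$. Applying Lemma 1 as in Case 3 of the proof of Theorem 1 yields a change date with regret at least $\gamma h/2$. Finally, $h=\Omega(\sqrt{(T/B)\log T})$.

**Step 2 (Upper bound).** Let $n=\lceil\max\{T/B,32\delta^{-2}\log T\}\rceil$ and $s=\sqrt{2n\log T}$. Take a checkpoint after every $n$ customers. This uses at most $B$ checkpoints and divides the horizon into windows.

Offer $A=S^*(F)$ until some $D_i$ has moved by more than $s$ since the start of the window containing the latest customer. After this alarm, offer every other assortment $\lceil4\gamma^{-2}\log T\rceil$ times, and then keep the most profitable one. None of these assortments was offered before the alarm, so the ledger determines every step of this second phase.

Consider the choices that customers would make from $A$. By Hoeffding's inequality and a union bound, the following holds with probability $1-O(T^{-2})$: on every interval of at most $n$ customers, the count of every outcome is within $s$ of its mean. On this event, there is no alarm before the change.

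Put $k=\lfloor2s/\delta\rfloor+1\le n$. Among the first $2k$ customers after the change, some $k$ lie in one window. By (1), they shift the mean of some $D_i$ in that window by more than $2s$. On the same event, the alarm therefore sounds within $2k$ customers of the change.

After an alarm that follows the change, Hoeffding's inequality shows that the second phase selects $S^*(G)$ with probability $1-O(T^{-2})$. The regret is thus $O(k+\log T)=O(\sqrt{(T/B)\log T}+\log T)$. ∎
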